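# Fiedler Vector Approximation with a Near-Optimal Number of Interacting Random Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fiedler vector of a graph is the second eigenvector of its Laplacian. Doshi and Eun proposed to approximate it by two competing groups of $n$ random walkers, and analyzed this process on a fixed graph as $n\to\infty$, for an unspecified large interaction rate $\kappa$. We prove a non-asymptotic guarantee for the same process, valid for every reversible Markov chain on $N$ states and every initial configuration. Let $\lambda_2$ be the spectral gap and $r$ the ratio of the hitting time to the relaxation time. For every $\kappa\ge(1+\delta)N\lambda_2$, about $r/\epsilon^2$ walkers give angular error $\epsilon$, up to a logarithm and factors depending on $\delta$ and the relative eigengap. This number can remain bounded as the graph grows. The accuracy is reached after polynomially many relaxation times from any start, or logarithmically many from a suitable random start, and it lasts for a time exponential in $n$. The threshold $N\lambda_2$ is exact for every graph Laplacian, and the order $r/\epsilon^2$ cannot be improved in general.

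## 1 Introduction

The second eigenvector of a graph Laplacian, named after Fiedler [8], is the basic tool of spectral partitioning. When a graph can only be explored by moving along its edges, it is natural to estimate this vector by random walks. The cost is then set by the number of walks and the time for which they run.

Several Monte Carlo methods estimate eigenvectors. For the leading eigenvector, Fleming–Viot systems have error bounds that are uniform in time [6, 10]. Signed walkers have been studied as randomized power iterations [12, 13], and their population thresholds are discussed in [16]. Subdominant eigenvectors can be obtained by stochastic updates along a trajectory [18], or by a Galerkin method built on a particle system and a family of test functions [5]. The idea that competing species segregate along higher eigenfunctions is due to Burdzy, Hołyst, Ingerman and March [3]. Burdzy and Quastel [4] proved a hydrodynamic limit for two species on lattice domains, with the number of particles proportional to the number of sites.

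The closest work is that of Doshi and Eun [7], who defined a two-species process for any reversible chain. They proved a fluid limit on finite time intervals (Theorem 3.4). They identified the Fiedler vector as the only stable direction of the limit for sufficiently large $\kappa$ (Theorem 4.3). Adapting [2], they stated a long-run conclusion in which time, and then $n$, tend to infinity (Proposition 5.1). These results give no error rate for the estimator, no convergence time and no value for $\kappa$. Their deviation bound on $[0,T]$ is informative only when $n$ is at least of order $N^4e^{2MT}$, where $M$ is a Lipschitz constant that grows with $\kappa$. Yet their simulations succeed with $n\ll N$ and are insensitive to large $\kappa$.

In this paper we prove a theorem that covers this regime, without changing the process. It applies whenever
$$\kappa\ge(1+\delta)N\lambda_2,\qquad n\ge C_\delta\,\frac{r}{\gamma^2\epsilon^2}\log\frac{2r}{\gamma\epsilon},$$
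where $r=\lambda_2t_{\rm hit}$ and $\gamma$ is the relative gap above $\lambda_2$. For fixed accuracy, $O(1)$ walkers suffice on a cycle or on two cliques joined by a matching, and $O(\log N)$ on a two-dimensional torus.

The proof uses no fluid limit. From [4, 7] we take the linear equation for the difference of the two densities. From [4] we also take the idea that overlapping species must kill each other quickly. We treat the linear equation as a noisy power method, in the spirit of [9, 13]. Three further ingredients make the bounds uniform in $N$ and $\kappa$: a clock that counts both time and interactions, a matching argument that bounds the number of kills from below, and a token passed among walkers that forces the process out of unstable states.

Section 2 fixes notation. Section 3 describes the process and states two estimates, which are proved in Appendix A. Section 4 contains the main result, Theorem 4.1. Section 5 treats the long run, Section 6 gives lower bounds, and Section 7 concludes.

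## 2 Preliminaries

### 2.1 Basic notations

Let $Q$ be the kernel (rate matrix) of an irreducible continuous-time Markov chain on $N\ge2$ nodes, reversible with respect to $\pi$, and let $P_t=e^{tQ}$. The main example is $Q=-L$, where $L$ is the combinatorial Laplacian of a connected weighted graph. Signed measures are row vectors, and $u(f)=\sum_iu_if(i)$, also for vector-valued $f$. We write $|\cdot|$ for the Euclidean norm.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $-Q$, with right eigenvectors $\phi_k$ orthonormal in $L^2(\pi)$. The left eigenvectors are $v_k(i)=\pi_i\phi_k(i)$. Put
$$F=\{k:\lambda_k=\lambda_2\},\qquad H=\{k:\lambda_k>\lambda_2\},\qquad V=\operatorname{span}\{v_k:k\in F\}.$$
If $\lambda_2$ is simple, $V$ is the line through the Fiedler vector. A vector $u$ with zero sum splits into $u^\parallel=\sum_{k\in F}u(\phi_k)v_k$ and $u^\perp=\sum_{k\in H}u(\phi_k)v_k$. On such vectors we use the norms
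$$\|u\|_1=\sum_i|u_i|,\qquad \|u\|^2=\sum_i\frac{u_i^2}{\pi_i}=\sum_{k\ge2}u(\phi_k)^2,\qquad \|u\|_-^2=\sum_{k\ge2}\frac{\lambda_2^2}{\lambda_k^2}u(\phi_k)^2 .$$
The error of an estimate $u$ is $\tan\angle(u,V)=\|u^\perp\|/\|u^\parallel\|$. For $Q=-L$ this is the usual Euclidean angle. Since $\|u\|_1\le\|u\|$ and $\lambda e^{-\lambda t}\le1/(et)$,
$$\|u^\perp P_t\|_1\le\frac{\|u^\perp\|_-}{e\lambda_2t}.\tag{1}$$

### 2.2 Hitting times and spectral parameters

Define
$$r=\max_j\sum_{k\ge2}\frac{\lambda_2}{\lambda_k}\phi_k(j)^2,\qquad \mu=\max_j\sum_{k\in F}\phi_k(j)^2,\qquad \gamma=\min\Big\{1,\ \min_{k\in H}\frac{\lambda_k}{\lambda_2}-1\Big\},$$
with $\gamma=1$ if $H$ is empty. Then $1\le\mu\le r$. The spectral formula for hitting times [1, Chapters 2 and 3] gives $r=\lambda_2t_{\rm hit}$, where $t_{\rm hit}$ is the largest mean hitting time of a node for a walk started from $\pi$.

For a Laplacian, $r\le N-1$, and $r$ is often much smaller. In the following examples $\gamma$ and $\mu$ are of order one.

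| Graph | $r$ |
|---|---|
| Cycle | at most $4$ |
| Two equal cliques joined by a perfect matching | at most $5$ |
| Two-dimensional torus | $\Theta(\log N)$ |
| Torus of fixed dimension $d\ge3$ | $\Theta(N^{1-2/d})$ |

## 3 The interacting process and its behavior over one round

### 3.1 The interacting stochastic process

We recall the construction in [7]. There are $n$ walkers of type $x$ and $n$ of type $y$, each moving according to $Q$. When two walkers of opposite types share a node, each kills the other at rate $\kappa/n$. A killed walker moves at once to the position of a uniformly chosen walker of its own type, possibly itself.

Let $x(t)$ and $y(t)$ be the empirical distributions of the two types. Set
$$z=x-y,\qquad \Lambda=\kappa\sum_jx_jy_j,\qquad A(t)=\int_0^t\Lambda(s)\,ds .$$
Kills occur at total rate $2n\Lambda$. The drifts of $x$ and $y$ are
$$xQ+\Lambda x-\kappa(x_jy_j)_j\qquad\text{and}\qquad yQ+\Lambda y-\kappa(x_jy_j)_j,\tag{2}$$
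so $z$ has drift $zQ+\Lambda z$. As in [7], the estimator is a time average. For an interval $J$ we write
$$\hat z_J=\frac1{|J|}\int_Jz(t)\,dt .$$

### 3.2 A clock adapted to the interactions

Dividing $Q$ and $\kappa$ by $\lambda_2$ only changes the unit of time. We therefore take $\lambda_2=1$ in all propositions and proofs, and restore it in the theorems and the corollary. Fix $\delta\in(0,1]$ and put
$$\alpha=\delta/100,\qquad \eta=40\alpha^2,\qquad h=2\alpha+\eta\le0.024,\qquad \rho=\alpha^3 .$$
Define stopping times $t_m$ by $t_m+A(t_m)=mh$. They tend to infinity because $\Lambda\le\kappa$. We call $[t_m,t_{m+1}]$ *round* $m$. Its duration and its *gain* are
$$\sigma_m=t_{m+1}-t_m\in(0,h],\qquad G_m=h-2\sigma_m\in[-h,h].$$
Thus $G_m$ is the increment of $A(t)-t$ over the round.

For $I\in\{F,H\}$, let $\Psi(j)=(\phi_k(j)/\lambda_k)_{k\in I}$, $D=\operatorname{diag}(\lambda_k)_{k\in I}$ and $w=z(\Psi)$. By (2),
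$$dw=(\Lambda-D)w\,dt+dM,\tag{3}$$
where $M$ is a martingale with $M(0)=0$. The *noise* of round $0$ is
$$\sup_{t\le t_1}\ \max\big\{|M(t)|,\ |e^{-A(t)}w(t)-e^{-Dt}w(0)|\big\}.$$
The noise of round $m$ is the same quantity for the process restarted at $t_m$. We denote it by $\xi_m$ for $I=F$ and by $\zeta_m$ for $I=H$.

We track
$$a(t)=\|z^\parallel(t)\|_1,\qquad b(t)=\|z^\perp(t)\|_-,$$
and write $a_m,b_m$ for their values at $t_m$. For $t$ in round $m$, let $\Delta A=A(t)-A(t_m)$ and $\Delta t=t-t_m$. Since $e^{\Delta A}\le2$, the definition of the noise gives
$$\|z^\parallel(t)-e^{\Delta A-\Delta t}z^\parallel(t_m)\|_1\le2\xi_m,\qquad b(t)\le e^{\Delta A-(1+\gamma)\Delta t}b_m+2\zeta_m.\tag{4}$$
In particular,
$$a_{m+1}\ge e^{G_m}a_m-2\xi_m,\qquad b_{m+1}\le e^{G_m-\gamma\sigma_m}b_m+2\zeta_m.\tag{5}$$
Every configuration satisfies
$$a\le\|z^\parallel\|\le2\sqrt\mu,\qquad b\le2\sqrt r,\qquad a\le6+b.\tag{6}$$
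The first two bounds follow from $\|z\|_1\le2$. For the third, apply (1) to $e^{-1}z^\parallel=zP_1-z^\perp P_1$.

### 3.3 Two estimates that are uniform in the graph

Both estimates hold from every initial configuration. By the strong Markov property they hold in every round, conditionally on the past.

**Proposition 3.1.** (Proof in Appendix A.1.) *For all $\kappa>0$ and $u\in(0,1]$,*
$$\mathbb P(\xi_0> u)\le5e^{-nu^2/(56\mu)},\qquad \mathbb P(\zeta_0> u)\le5e^{-nu^2/(56r)}.$$

The second estimate says that the gain is positive when the two groups are well mixed.

**Proposition 3.2.** (Proof in Appendix A.2.) *Suppose $\kappa\ge(1+\delta)N$ and $n\ge12r/\alpha^2$. If $a_0\le\rho$ and $b_0\le\rho$, then*
$$\mathbb P(G_0<\eta)\le2e^{-64\alpha^4n}.$$

## 4 Finite-time convergence to the Fiedler vector

We say that the process is *$(c,\epsilon)$-locked* on a time interval if both of the following hold.

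- At every time in the interval, $\|z^\parallel(t)\|_1\ge c$ and $\|z^\perp(t)\|_-\le\epsilon$.
- Every subinterval $J$ with $1\le\lambda_2|J|\le2$ satisfies
$$\|\hat z_J^\parallel\|_1\ge c\qquad\text{and}\qquad\tan\angle(\hat z_J,V)\le\epsilon .$$
If $\lambda_2$ is simple, this holds for every subinterval with $\lambda_2|J|\ge1$.

**Theorem 4.1.** *For each $\delta\in(0,1]$ there are $c,C>0$, depending only on $\delta$, with the following property. Let $Q$ be any irreducible reversible kernel, let $\epsilon\in(0,1]$, and suppose*
$$\kappa\ge(1+\delta)N\lambda_2,\qquad n\ge C\frac r{\gamma^2\epsilon^2}\log\frac{2r}{\gamma\epsilon}.\tag{7}$$
*Put $K=\exp(c\gamma^2\epsilon^2n/r)$. There is a stopping time $\tau$ such that:*

*(i) From every initial configuration, with probability at least $1-1/K$, the process is $(c,\epsilon)$-locked on $[\tau,\tau+K/\lambda_2]$.*

*(ii) From every initial configuration, $\mathbb E\tau\le Cr\mu n^2/\lambda_2$.*

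*(iii) Let $\beta\in(0,1)$, and suppose $n_0=\lceil100r/\beta^2\rceil$ divides $n$. Independently for each type, draw $n_0$ independent nodes from $\pi$ and start $n/n_0$ walkers at each. If also*
$$n\ge C\frac{r\mu^2}{\gamma^2\beta^4}\log\frac{2r}{\gamma\beta},$$
*then with probability at least $1-\beta$,*
$$\tau\le\frac C{\gamma\lambda_2}\log\frac{2r}{\beta\epsilon}.$$

There is no upper restriction on $\kappa$. For example, any $\kappa\ge4N\max_i|Q_{ii}|$ is admissible with $\delta=1$. When $\delta,\gamma,\mu,\beta$ are of order one, part (iii) gives an $\epsilon$-accurate estimate with total walking time $t_{\rm hit}/\epsilon^2$, summed over all walkers, up to logarithms.

The proof has three parts. We construct a Lyapunov function, bound the time it needs to reach a fixed level, and show that the process then locks. Throughout, (7) holds with $C$ sufficiently large. The symbols $c',C'$ denote positive constants that depend only on $\delta$ and not on $C$.

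### 4.1 A Lyapunov function

Set
$$p=1+\frac\gamma2,\qquad \ell=\frac{\gamma\eta}{12},\qquad u_*=\frac\rho4,\qquad B_m=\max\Big\{1,\frac{2b_m}\rho\Big\}^{1/p},\qquad U_m=\frac{a_m}{B_m}.$$
The exponent $1/p<1$ lets $U_m$ grow even in very short rounds, in which the low modes have no time to separate.

Call round $m$ *regular* if $\zeta_m\le\ell u_*$ and if, in case $a_m,b_m\le\rho$, also $G_m\ge\eta$. By Propositions 3.1 and 3.2, conditionally on the past,
$$\mathbb P(\text{round $m$ is not regular})\le7e^{-c'\gamma^2n/r}.\tag{8}$$

**Proposition 4.2.** *Suppose round $m$ is regular.*

*(a) If $U_m\le2u_*$, then $B_{m+1}\le e^{G_m-2\ell}B_m$.*

*(b) If $\xi_m\le\frac\ell4\min\{U_m,u_*\}$, then $a_{m+1}\ge e^{G_m-\ell}a_m$ and $U_{m+1}\ge\min\{e^\ell U_m,u_*\}$.*

*Proof.* We have $G_m-\gamma\sigma_m=pG_m-\gamma h/2$ and $4\zeta_m/\rho\le\ell\le\gamma h/12$. Hence (5) gives
$$\frac{2b_{m+1}}\rho\le e^{pG_m-\gamma h/2}B_m^p+\frac{\gamma h}{12}\le e^{pG_m-\gamma h/4}B_m^p.$$
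The last step holds because $B_m\ge1$ and the two exponentials differ by at least $e^{-2h}\gamma h/4$. Since $p\le3/2$, it follows that
$$B_{m+1}\le\max\{1,e^{G_m-2\ell}B_m\}\le e^{G_m+h}B_m.\tag{9}$$

For (a), it suffices to show $e^{G_m-2\ell}B_m\ge1$. If $b_m>\rho$, this follows from $B_m\ge2^{2/3}\ge e^{2h}$. If $b_m\le\rho$, then $B_m\le2$, so $a_m\le\rho$. Regularity then gives $G_m\ge\eta\ge2\ell$.

For (b), we have $2\xi_m\le\ell a_m/2$, so
$$a_{m+1}\ge e^{G_m}a_m(1-e^h\ell/2)\ge e^{G_m-\ell}a_m .$$
If $U_m\le2u_*$, part (a) gives $U_{m+1}\ge e^\ell U_m$. Otherwise (9) gives $U_{m+1}\ge2u_*e^{-h-\ell}\ge u_*$. ∎

### 4.2 Leaving the unstable states

Let $m_0=\inf\{m:U_m\ge u_*\}$ and $\tau_0=t_{m_0}$, with $t_\infty=\infty$. Proposition 4.2(b) does not help when $U_m$ is below the noise level, for instance when $z=0$ or when $z$ is a higher eigenvector. The next result covers these states too.

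**Proposition 4.3.** *From every initial configuration, $\mathbb E\tau_0\le C'r\mu n^2$.*

*Proof.* Let $S_m=\|z^\parallel(t_m)\|^2/B_m^2$, so that $0\le S_m\le4\mu$. We first show that $S_m$ increases in mean before $m_0$.

Suppose $U_0<u_*$. By (3), $W(t)=e^{t-A(t)}z^\parallel(t)$ is a bounded martingale up to time $t_1$. We can write
$$S_1=\chi\|W(t_1)\|^2,\qquad \chi=e^{2G_0}/B_1^2 .$$
Put $\chi_0=\rho^2/(64r)$. By (6), $B_m^{-2}\ge4\chi_0$ for all $m$, so $\chi-\chi_0\ge\chi_0$ always. If round $0$ is regular, Proposition 4.2(a) gives $\chi-\chi_0\ge e^{4\ell}(B_0^{-2}-\chi_0)$. By (7) and (8), the round is irregular with probability at most $\chi_0(1-e^{-4\ell})$. Therefore
$$\mathbb E\frac1{\chi-\chi_0}\le\frac{e^{-4\ell}}{B_0^{-2}-\chi_0}+1-e^{-4\ell}\le\frac1{B_0^{-2}-\chi_0}.$$
Since $\|W(0)\|\le\mathbb E\|W(t_1)\|$, the Cauchy–Schwarz inequality yields
$$\mathbb E\big[(\chi-\chi_0)\|W(t_1)\|^2\big]\ge(B_0^{-2}-\chi_0)\|W(0)\|^2 .$$
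Let $\Gamma_2(j)=\sum_iQ_{ji}(\phi_2(i)-\phi_2(j))^2$. In the quadratic variation of $W$, keep only the walking steps and the coordinate $\phi_2$. This gives
$$\mathbb ES_1-S_0\ge\chi_0\big(\mathbb E\|W(t_1)\|^2-\|W(0)\|^2\big)\ge\frac{\chi_0}{2n}\,\mathbb E\int_0^{t_1}(x+y)(\Gamma_2)\,dt .$$
Apply this in each round before $m_0$ and sum. Since $S_m\le4\mu$,
$$\mathbb E\int_0^{\tau_0}(x+y)(\Gamma_2)\,dt\le\frac{8\mu n}{\chi_0}.\tag{10}$$

The function $\Gamma_2$ may vanish on most of the graph, so we must show that the walkers cannot avoid its support. Give one walker a token. Whenever its holder is killed, pass the token to the killer, who is at the same node. Kills never move the token, so its position $X(t)$ is a Markov chain with kernel $Q$ in the filtration of the whole system. Moreover $(x+y)(\Gamma_2)\ge\Gamma_2(X)/n$.

Define
$$f(j)=\sum_i\pi_i\phi_2(i)^2\sum_{k\ge2}\frac{\phi_k(i)\phi_k(j)}{\lambda_k}.$$
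Then $-Qf=\phi_2^2-1$, and $|f|\le r$ by Cauchy–Schwarz. Consequently
$$\Gamma_2=Q(\phi_2^2)+2\phi_2^2=2+Q(\phi_2^2-2f).$$
The function $\phi_2^2-2f$ has oscillation at most $5r$. By optional stopping and (10), for every $T$,
$$2\,\mathbb E(\tau_0\wedge T)-5r\le\mathbb E\int_0^{\tau_0\wedge T}\Gamma_2(X(t))\,dt\le\frac{8\mu n^2}{\chi_0}.$$
Let $T\to\infty$. ∎

**Proposition 4.4.** *Under the assumptions of Theorem 4.1(iii), with probability at least $1-\beta$ we have $\tau_0\le C'\gamma^{-1}\log(2r/\beta)$.*

*Proof.* Initially $z(\phi_2)$ is an average of $n_0$ i.i.d. centered variables with variance $2$ and absolute value at most $2\sqrt r$. The Berry–Esseen theorem [17] bounds the Kolmogorov distance of a standardized i.i.d. sum from the normal law by the standardized third absolute moment divided by $\sqrt{n_0}$. Here that bound is at most $\sqrt{2r/n_0}\le0.15\beta$. Thus, at time zero,
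$$\mathbb P\Big(|z(\phi_2)|\le\frac\beta4\sqrt{2/n_0}\Big)\le0.2\beta+0.3\beta .$$
Also $\mathbb Eb_0^2=(2/n_0)\sum_{k\in H}\lambda_k^{-2}\le2r/n_0$, so $\mathbb P(b_0>1)\le\beta/50$. Since $a\ge|z(\phi_2)|/\sqrt\mu$, with probability at least $1-0.6\beta$ we have
$$U_0\ge u:=\frac{\rho\beta^2}{60\sqrt{r\mu}}.$$

Let $k=\lceil\ell^{-1}\log(u_*/u)\rceil$. If $U_0\ge u$ and the first $k$ rounds are regular with $\xi_m\le\ell u/4$, then Proposition 4.2(b) gives $m_0\le k$. Hence $\tau_0\le kh$. By (8) and Proposition 3.1, the requirement on the rounds fails with probability at most
$$12k\exp\big(-c'\gamma^2\beta^4n/(r\mu^2)\big)\le0.4\beta.\qquad∎$$

### 4.3 Locking onto the Fiedler vector

*Proof (Theorem 4.1).* Define the following constants, which depend only on $\delta$:
$$\bar m=\Big\lceil\frac2h\Big(6+\log\frac{12}{u_*}\Big)\Big\rceil,\qquad c_1=\frac{u_*}2e^{-\bar mh},\qquad c_2=\frac{c_1e^{-\bar mh}}{35\bar m}.$$
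Put
$$\epsilon_1=c_2\epsilon,\qquad \omega=\frac{\ell u_*\epsilon_1}4,\qquad T_1=\frac2\gamma\log\frac{3\sqrt r}{u_*\epsilon_1},\qquad \tau=\tau_0+T_1+1 .$$
Parts (ii) and (iii) follow from Propositions 4.3 and 4.4. We prove (i) in three steps.

*Step 1: a long run of quiet rounds.* Call round $m$ *quiet* if it is regular and $\xi_m,\zeta_m\le\omega$. Conditionally on the past, a round fails to be quiet with probability at most $12\exp(-c_3\gamma^2\epsilon^2n/r)$, where $c_3>0$ depends only on $\delta$.

Take $c=\min\{c_1,c_3/4\}$ and $m_1=m_0+\lceil K^2\rceil$. By (7), $K\ge(2r/(\gamma\epsilon))^{cC}$. Conditionally on the past at $\tau_0$, rounds $m_0,\dots,m_1-1$ are all quiet with probability at least $1-24K^{-2}\ge1-1/K$. We work on this event.

Proposition 4.2(b) gives $a_m\ge U_m\ge u_*$ for $m_0\le m\le m_1$. It also gives $a_{m+1}\ge e^{h/2-2\sigma_m}a_m$ in each of these rounds. Hence, for $m_0\le m\le m'\le m_1$,
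$$\frac h2(m'-m)\le2(t_{m'}-t_m)+\log\frac{a_{m'}}{u_*}.\tag{11}$$
Together with (6), for $C$ large this implies
$$t_{m_1}-\tau_0\ge\frac{hK^2}4-\frac12\log\frac{2\sqrt r}{u_*}\ge T_1+1+K .$$
So the quiet rounds cover $[\tau_0,\tau+K]$.

*Step 2: the higher modes decay.* Let $d=\gamma u_*/8$ and $q_m=b_m/(a_m-d)$. In a quiet round, writing $G=G_m$ and $\sigma=\sigma_m$,
$$\begin{aligned}
e^Ga_m-d-e^{G-\gamma\sigma/2}(a_m-d)&=e^G(1-e^{-\gamma\sigma/2})(a_m-d)+d(e^G-1)\\
&\ge2d\sigma+dG=dh .
\end{aligned}$$
Here we used $a_m-d\ge7u_*/8$. Since $4\omega\le\epsilon_1dh$, (5) gives
$$a_{m+1}-d\ge e^{G-\gamma\sigma/2}(a_m-d)+\frac{dh}2,\qquad b_{m+1}\le e^{G-\gamma\sigma}b_m+\epsilon_1\frac{dh}2 .$$
Dividing, we get $q_{m+1}\le\max\{e^{-\gamma\sigma_m/2}q_m,\epsilon_1\}$. By (6), $q_{m_0}\le3\sqrt r/u_*$. Thus $b_m\le\epsilon_1a_m$ whenever $t_m\ge\tau_0+T_1$ and $m\le m_1$. Using $a_m\le6+b_m$, we obtain for these $m$
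$$u_*\le a_m\le12,\qquad b_m\le12\epsilon_1.\tag{12}$$

*Step 3: time averages.* Let $J\subset[\tau,\tau+K]$ have length between $1$ and $2$. Let $[t_m,t_{m'}]$ be the smallest union of rounds containing $J$. Then (12) holds at all indices from $m$ to $m'$, and $t_{m'}-t_m\le3$. By (11), $m'-m\le\bar m$.

For $t\in J$, let $g(t)=\exp(A(t)-A(t_m)-(t-t_m))$, which is at least $e^{-\bar mh}$. Iterating (4) gives
$$\|z^\parallel(t)-g(t)z^\parallel(t_m)\|_1\le2\bar me^{\bar mh}\omega\le c_1,\qquad\text{while}\qquad g(t)a_m\ge2c_1.\tag{13}$$
Hence $a(t)\ge c_1$ on $J$. Averaging (13) over $J$ gives $\|\hat z_J^\parallel\|_1\ge c_1$. By (4) and (12), we also have $b(t)\le15\epsilon_1\le\epsilon$ on $J$.

It remains to pass from the weak norm to $\|\cdot\|$. For $I=H$, the vector $Dw$ lists the coordinates of $z^\perp$ in the orthonormal family $(v_k)_{k\in H}$. Let $[s,t]\subset J$ lie within one round. By (3),
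$$\begin{aligned}
\Big\|\int_s^tz^\perp\Big\|&=\Big|\int_s^t\Lambda w+M(t)-M(s)-w(t)+w(s)\Big|\\
&\le(h+2)\,15\epsilon_1+2\omega\le35\epsilon_1 .
\end{aligned}$$
Summing over at most $\bar m$ rounds gives $\|\hat z_J^\perp\|\le35\bar m\epsilon_1\le c_1\epsilon$. Since $\|\hat z_J^\parallel\|\ge\|\hat z_J^\parallel\|_1\ge c_1$, we conclude that $\tan\angle(\hat z_J,V)\le\epsilon$.

Finally, suppose $\lambda_2$ is simple. By (13), $z(\phi_2)$ has constant sign on each such $J$, and therefore on all of $[\tau,\tau+K]$. Split a longer interval into pieces with lengths in $[1,2]$. Their parallel parts add without cancellation, so the bounds $\|\hat z_J^\parallel\|_1\ge c_1$ and $\|\hat z_J^\perp\|\le c_1\epsilon$ pass to the union. ∎

## 5 From finite time to the long run

For fixed $n$, the process is an irreducible finite Markov chain that is symmetric under exchange of the types. Hence $\hat z_{[0,T]}\to0$ almost surely as $T\to\infty$, and some limit on the horizon in Theorem 4.1(i) is unavoidable. For short windows, however, the guarantee is uniform in time.

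**Corollary 5.1.** *Assume (7), with $C$ sufficiently large. From every initial configuration and for every $t\ge2Cr\mu n^3/\lambda_2$, the process is $(c,\epsilon)$-locked on $[t,t+1/\lambda_2]$ with probability at least $1-2/K$. Moreover, almost surely,*
$$\lim_{T\to\infty}\frac1T\int_0^T\mathbf 1\big\{\|z^\parallel(t)\|_1\ge c,\ \|z^\perp(t)\|_-\le\epsilon\big\}\,dt\ge1-2e^{-c\gamma^2\epsilon^2n/r}.$$

*Proof.* Let $T_2=2Cr\mu n^2$, and divide $[t-nT_2,t]$ into $n$ blocks of length $T_2$. Restart the definition of $\tau$ at the beginning of each block. By Theorem 4.1(ii) and Markov's inequality, it falls within that block with conditional probability at least $1/2$. So some block succeeds, except with probability $2^{-n}\le1/K$.

The success of a block is decided by its time $\tau_0$, and part (i) was proved conditionally on the past at that time. The first successful block therefore starts a locked interval of length $K$ with conditional probability at least $1-1/K$. For $C$ large, (7) implies $K\ge nT_2+1$, so this interval contains $[t,t+1]$. Letting $t\to\infty$ bounds the stationary probability, and the ergodic theorem gives the last claim. ∎

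On a fixed graph $\|z^\perp\|\le(\lambda_N/\lambda_2)\|z^\perp\|_-$. The corollary thus gives the long-run concentration of [7, Proposition 5.1(ii)], for any fixed angular neighborhood of the Fiedler vector, at a rate exponential in $n$.

## 6 Lower bounds

**Theorem 6.1.**

*(i) Let $Q=-L$ for any connected weighted graph. If $\kappa<N\lambda_2$, then*
$$\lim_{n\to\infty}\lim_{t\to\infty}\mathbb E\|z(t)\|_1=0 .$$

*(ii) There is an absolute constant $c_0>0$ with the following property. Fix $n\ge1$ and $s\ge1$. Join two unweighted cliques of $N/2$ nodes by a perfect matching with edge weight $s$, and let $Q=-L$. Then $r\to1+4s$ as $N\to\infty$. For all large $N$ we have $\gamma=\mu=1$ and, for every $\kappa>0$ and every initial configuration,*
$$\mathbb P\Big(\tan^2\angle(\hat z_{[0,1/\lambda_2]},V)\ge\frac r{8n}\Big)\ge c_0 .$$

By (i), the threshold $N\lambda_2$ in Theorem 4.1 cannot be lowered for any Laplacian. In (ii), suppose $n<r/(8\epsilon^2)$. By the strong Markov property, $k$ consecutive windows after any stopping time are all $\epsilon$-accurate with probability at most $(1-c_0)^k$. So the order $r/\epsilon^2$ is necessary.

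*Proof (Theorem 6.1(i)).* Consider the ODE with right-hand side (2), and keep the notation $x,y,z,\Lambda,A$ for its solutions. Since $\dot x\ge xQ-\kappa x$ entrywise, $x(1)\ge e^{-\kappa}x(0)P_1$. The entries of $x(1)$ therefore have a positive lower bound independent of the initial point. Symmetry of $Q$ gives
$$\frac d{dt}\frac1N\sum_i\log x_i=\frac1N\sum_{i<j}Q_{ij}\Big(\frac{x_i}{x_j}+\frac{x_j}{x_i}-2\Big)+\Lambda-\frac\kappa N\ge\Lambda-\frac\kappa N .$$
As $\log x_i\le0$, we get $A(T)\le\kappa T/N+O(1)$ uniformly in the initial point. Since $\kappa/N<\lambda_2$, the vector $z(T)=e^{A(T)}z(0)P_T$ tends to zero uniformly.

For fixed $Q,\kappa,T$, the distance between the process and the ODE solution on $[0,T]$ tends to zero in probability as $n\to\infty$, uniformly over their common initial point ([11]; [7, Theorem 3.4]). Choose $T$ large and then $n$ large. Then $\mathbb E\|z(T)\|_1$ is as small as we wish from every initial configuration, and hence also in stationarity. ∎

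*Proof (Theorem 6.1(ii)).* The nonzero eigenvalues of $L$ are $2s$, $N/2$ and $N/2+2s$, the last two with multiplicity $N/2-1$ each. For large $N$ we have $\lambda_2=2s$ and $\phi_2=\pm1$. By vertex transitivity, each spectral projection has constant diagonal. The claims about $r,\gamma,\mu$ follow.

Rescale time so that $\lambda_2=1$, and take $I=H$. Then $|\Psi(j)|$ does not depend on $j$ and is $O(N^{-1/2})$. Separating walking steps from relocations gives
$$\int_0^1Dw\,dt=M'(1)+S+w(0)-w(1),\tag{14}$$
where $M'$ is the compensated sum of the walking jumps of $w$, and $S$ is the sum of its relocation jumps.

We first show that $S$ is negligible. Let $\bar q$ be the jump rate of one walker. The off-diagonal entries of $Q$ are at most $1/2$, and $x$ and $y$ never jump together. By (2), the drift of $x\cdot y$ is at most
$$1-2\bar q\,x\cdot y+\kappa\Big(2(x\cdot y)^2-\sum_jx_jy_j^2-\sum_jy_jx_j^2\Big)\le1-2\bar q\,x\cdot y,$$
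by Jensen's inequality. Hence $\mathbb E\int_0^1x\cdot y\,dt\le1/\bar q$.

Call a configuration *mixed* if some node holds both types, in which case $x\cdot y\ge n^{-2}$. The expected number of walking steps taken from mixed configurations during $[0,1]$ is then at most $2n^3$. Steps onto a node held by the other type occur at rate at most $n^2$. So, on average, at most $3n^3$ steps lead to a mixed configuration.

Relocations can occur between two consecutive walking steps only if the first step leads to a mixed configuration. Their net effect on $w$ is at most $4\max|\Psi|$. Including the time before the first step,
$$\mathbb E|S|\le4(1+3n^3)\max|\Psi|\longrightarrow0\qquad(N\to\infty),$$
uniformly in $\kappa$ and the initial configuration. Also $|w|\le2\max|\Psi|\to0$.

By identity (15) in Appendix A.1, $\sum_iQ_{ji}|\Psi(i)-\Psi(j)|^2=2(r-1)$ for every $j$. So the predictable quadratic variation of $M'$ at time $1$ is the constant $v=4(r-1)/n$. For large $N$ the jumps of $M'$ are at most $\sqrt v$. Lemma A.1 then gives $\mathbb E\cosh(|M'(1)|/\sqrt v)\le e^2$, and so $\mathbb E|M'(1)|^4\le24e^2v^2$. By the Paley–Zygmund inequality,
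$$\mathbb P\big(|M'(1)|^2\ge v/2\big)\ge\frac1{96e^2}.$$
Take $c_0=1/(192e^2)$. By (14), for large $N$ we have $\|\hat z_{[0,1]}^\perp\|^2\ge v/4\ge r/(2n)$ with probability at least $c_0$. Since $\|\hat z_{[0,1]}^\parallel\|\le2$, the claim follows. ∎

## 7 Concluding remarks

The number of walkers needed by the process of Doshi and Eun is controlled by the ratio of the hitting time to the relaxation time, and it can be far smaller than the number of nodes. The interaction rate need only exceed $N\lambda_2$ by a fixed factor.

We do not claim that the logarithm in (7) or the dependence on $\gamma$ is optimal. The worst-case time in Theorem 4.1(ii) is probably far from sharp, and the logarithmic time is proved only for the initialization in part (iii). The threshold for $\kappa$ is shown to be exact only for symmetric kernels, and the critical case $\kappa=N\lambda_2$ is not treated.

## A Appendix for Section 3

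### A.1 Proof of Proposition 3.1

The following lemma uses the hyperbolic cosine method of Pinelis [15]. For a vector martingale, $\langle M\rangle$ denotes the sum of the predictable quadratic variations of its coordinates.

**Lemma A.1.** *Let $Y(0)=0$ and $dY=-D'Y\,dt+dM'$. Suppose $D'$ is positive semidefinite, and $M'$ is a compensated jump martingale with bounded jump rate and jumps of norm at most $1/\theta$. Then $\cosh(\theta|Y|)\exp(-2\theta^2\langle M'\rangle)$ is a supermartingale.*

*Proof.* The Hessian of $y\mapsto\cosh(\theta|y|)$ has norm at most $\theta^2\cosh(\theta|y|)$. For a jump $\Delta$ with $\theta|\Delta|\le1$, the second-order Taylor remainder is therefore at most $(e/2)\theta^2|\Delta|^2\cosh(\theta|y|)$. The gradient is a nonnegative multiple of $y$, so the drift $-D'y$ contributes a nonpositive term. ∎

*Proof (Proposition 3.1).* Let $R=\mu$ if $I=F$, and $R=r$ if $I=H$. Then
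$$|\Psi|^2\le g:=\sum_{k\in I}\phi_k^2/\lambda_k\le R .$$
Since $Q\Psi=-D\Psi$,
$$\Gamma(j):=\sum_iQ_{ji}|\Psi(i)-\Psi(j)|^2=Q(|\Psi|^2)(j)+2g(j).\tag{15}$$
Put $\mathcal I(t)=\int_0^t(x+y)(\Gamma)\,ds$. Every jump of $M$ has norm at most $2\sqrt R/n$, and relocations occur at rate $2n\Lambda$. Thus
$$\langle M\rangle_{t_1}\le\frac{\mathcal I(t_1)+8Rh}n .$$

The function $\Gamma$ need not be bounded by a multiple of $R$, but we can control its time integral. Let $f=2-|\Psi|^2/R$, which takes values in $[1,2]$. By (15), $Qf/f\le2-\Gamma/(2R)$. Let $\Pi$ be the product of $f$ over the positions of all $2n$ walkers. A relocation multiplies $\Pi$ by at most $2$, so the drift of $\Pi$ is at most
$$\Pi\cdot\Big(4n-\frac n{2R}(x+y)(\Gamma)+2n\Lambda\Big).$$
Hence $\Pi(t)\exp\big(\frac n{2R}\mathcal I(t)-4n(t+A(t))\big)$ is a supermartingale. As $1\le\Pi\le4^n$,
$$\mathbb E\exp\Big(\frac n{2R}\mathcal I(t_1)\Big)\le4^ne^{4nh}\le e^{2n}.$$
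It follows that $\mathbb P(\mathcal I(t_1)>6R)\le e^{-n}$, and so
$$\mathbb P\big(\langle M\rangle_{t_1}>7R/n\big)\le e^{-n}.\tag{16}$$

By (3), $Y(t)=e^{-A(t)}w(t)-e^{-Dt}w(0)$ satisfies $dY=-DY\,dt+e^{-A}dM$. Lemma A.1 applies both to $Y$ and to $M$, with $\theta=nu/(28R)$. By the maximal inequality for nonnegative supermartingales,
$$\mathbb P\Big(\sup_{t\le t_1}|Y(t)|>u,\ \langle M\rangle_{t_1}\le\frac{7R}n\Big)\le2\exp\Big(-\theta u+\frac{14\theta^2R}n\Big)=2e^{-nu^2/(56R)} .$$
The same bound holds with $M$ in place of $Y$. Adding these two bounds and (16) proves the proposition. ∎

### A.2 Proof of Proposition 3.2

We show that, with high probability, a little more than $2n\alpha$ kills occur by time $\alpha$.

*Step 1: a coupling with independent walks.* Give each walker a *ghost*, an independent $Q$-walk with the same initial position. Give each pair of opposite types an independent Poisson clock of rate $2\kappa/n$. If the clock rings while the two real walkers share a node, a fair coin decides which one is killed. A real walker follows its ghost until it is first killed, and moves using fresh randomness afterwards. This constructs the process of Section 3.1.

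A *duel* is a ring during $[0,\alpha]$ at which the two ghosts share a node. In every duel, at least one of the two real walkers is killed then or has been killed earlier. Let $\mathcal K(t)$ count the kills up to time $t$. Let $Z$ be the largest number of duels that use disjoint pairs of ghosts. Then
$$\mathcal K(\alpha)\ge Z.\tag{17}$$

*Step 2: selecting duels.* Let $\bar x=x(0)P_{\alpha^2}$ and $\bar y=y(0)P_{\alpha^2}$. By (1),
$$\|\bar x-\bar y\|_1\le\rho+\rho/\alpha^2\le2\alpha .$$
Their entrywise minimum $\nu$ therefore has mass at least $1-\alpha$.

At time $\alpha^2$, independently *retain* each type-$x$ ghost at node $j$ with probability $\nu_j/\bar x_j$, and each type-$y$ ghost at $j$ with probability $\nu_j/\bar y_j$. For $t\ge\alpha^2$, put $\nu_t=\nu P_{t-\alpha^2}$. For each type, the expected number of retained ghosts at $j$ at time $t$ is $n\nu_t(j)$. Define
$$\psi_t(j)=\frac{2(1+\delta)}n\min\Big\{N,\frac2{\nu_t(j)}\Big\}\mathbf 1\{\nu_t(j)\ge\alpha\pi_j\}.$$
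Then
$$\psi_t(j)\le\frac{2\kappa}n,\qquad n\nu_t(j)\psi_t(j)\le8,\qquad \psi_t(j)\le\frac8{n\alpha\pi_j}.\tag{18}$$
Independently *mark* each duel between retained ghosts at node $j$ and time $t\in[\alpha^2,\alpha]$ with probability $n\psi_t(j)/(2\kappa)$. A retained pair at $j$ then has marked duels at rate $\psi_t(j)$.

Let $Z_1$ be the number of marked duels. Let $Z_2$ be the number of unordered pairs of marked duels that share a ghost. Deleting one duel from each such pair shows that $Z\ge Z_1-Z_2$.

*Step 3: expectations.* For $u\ge0$ we have $u\min\{u,2\}\ge2u-1$. Taking $u=N\nu_t(j)$ gives
$$\nu_t(j)^2\min\{N,2/\nu_t(j)\}\ge2\nu_t(j)-1/N .$$
The nodes with $\nu_t(j)\ge\alpha\pi_j$ carry $\nu_t$-mass at least $1-2\alpha$. The ghosts of the two types are independent, so
$$\begin{aligned}
\mathbb EZ_1=\int_{\alpha^2}^\alpha\sum_jn^2\nu_t(j)^2\psi_t(j)\,dt&\ge2n(1+\delta)\alpha(1-\alpha)(1-4\alpha)\\
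&\ge2n\alpha(1+90\alpha).
\end{aligned}$$
By (18), also $\mathbb EZ_1\le8n\alpha$.

Condition on the path and retention of one ghost. Its numbers of marked duels with different opponents are independent, and by (18) their means sum to at most $8\alpha$. Pairs of duels sharing exactly one ghost thus contribute at most $2n(8\alpha)^2/2=64n\alpha^2$ to $\mathbb EZ_2$.

After a marked duel at $j$, the expected number of later marked duels between the same two ghosts is at most
$$\frac8{n\alpha}\int_0^1\sum_i\frac{P_s(j,i)^2}{\pi_i}\,ds=\frac8{n\alpha}\int_0^1\Big(1+\sum_{k\ge2}e^{-2\lambda_ks}\phi_k(j)^2\Big)ds\le\frac{12r}{n\alpha}\le\alpha .$$
Pairs sharing both ghosts therefore contribute at most $\alpha\,\mathbb EZ_1\le8n\alpha^2$. Altogether,
$$\mathbb EZ\ge2n\alpha(1+54\alpha).$$

*Step 4: concentration.* The variable $Z$ is a function of $2n$ independent blocks: each type-$x$ ghost together with all its clocks, and each type-$y$ ghost. Changing one block affects only the duels of one ghost, so it changes $Z$ by at most one. McDiarmid's inequality [14] then gives $\mathbb P(Z\le\mathbb EZ-u)\le e^{-u^2/n}$. With $u=8n\alpha^2$ and (17),
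$$\mathbb P\big(\mathcal K(\alpha)<2n\alpha(1+50\alpha)\big)\le e^{-64\alpha^4n}.$$

The counting process $\mathcal K$ has compensator $2nA$. Thus $\exp\big(\alpha\mathcal K(t)-2n(e^\alpha-1)A(t)\big)$ is a martingale. Using $e^\alpha-1\le\alpha(1+\alpha)$ and $(1+\alpha)(1+40\alpha)\le1+42\alpha$, we obtain
$$\mathbb P\big(\mathcal K(\alpha)\ge2n\alpha(1+50\alpha),\ A(\alpha)\le\alpha(1+40\alpha)\big)\le e^{-16\alpha^3n}\le e^{-64\alpha^4n}.$$
So, except with probability $2e^{-64\alpha^4n}$, we have $\alpha+A(\alpha)>2\alpha+40\alpha^2=h$. On that event $\sigma_0<\alpha$, and hence $G_0=h-2\sigma_0>\eta$. ∎
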